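\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Rc}{R_{\mathrm{cvx}}}
\DeclareMathOperator*{\argmin}{Argmin}

\begin{document}

\title[Exact minimax risk for mixture designs]
{Exact minimax prediction risk for mixture designs and the limits of convex penalties}
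\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the regression model
\[
y=X\beta+z,
\]
with $X\in\R^{n\times p}$, an $s$-sparse vector $\beta$ and Gaussian noise of variance $\sigma^2$. For orthogonal designs, the minimax prediction risk is asymptotic to $2\sigma^2s\log(p/s)$ and the LASSO attains it. Assoweh, Caron and Chr\'etien model strongly correlated designs by drawing the $p$ columns from a Gaussian mixture with $K$ nearly orthogonal centers. We ask whether such a design costs $\log p$ or only $\log K$ per nonzero coefficient.

We compute the minimax risk with its exact constant, for every positive within-cluster variance, when $s\log(p/s)=o(n)$. The formula has three regimes. For large $s$, tight clusters of up to $\sqrt{K/s}$ columns cost nothing beyond their centers, larger ones do, and clustering can save one third of the risk but no more.

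No convex penalty obtains any of this saving. The best worst-case risk of convex penalized least squares is $(2+o(1))\sigma^2s\log(p/s)$, however tight the clusters are. On the other hand, one convex program followed by a least squares refit is asymptotically minimax.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the estimation of $X\beta$ from $y=X\beta+z$, where $X\in\R^{n\times p}$ is known, $z\sim\mathcal N(0,\sigma^2I)$, and $\beta$ has at most $s$ nonzero entries. The number of variables may far exceed the number of observations. The standard tool for this task is the LASSO \cite{Tib},
\begin{equation}\label{lasso}
\hat\beta\in\argmin_{\beta'\in\R^p}\ \frac12\|y-X\beta'\|^2+\lambda\|\beta'\|_1 .
\end{equation}
Here and below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\medskip
\begin{center}
\textit{In all that follows, risks are expectations over the noise alone,\\ for a fixed design with normalized columns.}
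\end{center}
\medskip

The classical guarantees for \eqref{lasso} require nearly orthogonal columns. A first measure of this property is the restricted isometry constant \cite{CT}
\[
\delta_N(X)=\max_{|F|\le N}\|X_F^\top X_F-I\|,
\]
where $X_F$ is the submatrix with columns in $F$. A second one is the coherence
\[
\mu(X)=\max_{i\ne j}|\langle X_i,X_j\rangle|,
\]
on which the analysis of \cite{CP} is based. They are related by $\delta_N(X)\le N\mu(X)$.

Neither quantity is small if two columns are almost parallel. To cover this case, Assoweh, Caron and Chr\'etien \cite{ACC} draw the columns from a mixture of $K$ Gaussian distributions and impose incoherence on the centers only. They bound the prediction error of the LASSO by the usual term of order $\sigma^2s\log p$, plus a correction due to the spread of the clusters.

This leaves open what precision such a design actually allows. It has $p$ columns, but they point in only about $K$ directions. Is the price of each nonzero coefficient $2\sigma^2\log(p/s)$, as for an incoherent design, or $2\sigma^2\log(K/s)$, as for the centers alone? When $K$ is a power of $p$, the two candidates typically have the same order, so the question can only be settled by computing the constant.

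We compute it here, and in general neither candidate is correct. We also determine the best worst-case risk over all convex penalties, which turns out to be exactly the first candidate. Convexity is thus free for orthogonal designs, while under the mixture model it can cost a factor $3/2$, or a factor $2$ if each cluster contains at most one active variable.

\section{Known results on the prediction risk}

This section fixes the terminology and reviews earlier work.

\subsection{Background}

Let $\Sigma_s$ be the set of $s$-sparse vectors of $\R^p$. For $\Theta\subset\Sigma_s$, the minimax prediction risk is
\[
R(\Theta)=\inf_{\hat f}\ \sup_{\beta\in\Theta}\ \E\|\hat f(y)-X\beta\|^2 .
\]
We call an estimator \emph{convex} if it has the form
\[
\hat f(y)=\argmin_{f\in\R^n}\ \frac12\|y-f\|^2+h(f),
\]
with $h$ closed, proper and convex. The penalty $h$ may depend in any way on $X$, $s$, $\sigma$ and the parameters of the design, but not on $y$. This class contains the fitted values of every least squares method with a convex penalty or constraint $h_0(\beta')$: take for $h$ the closure of $f\mapsto\inf\{h_0(\beta'):X\beta'=f\}$. We write $\Rc(\Theta)$ for the minimax risk restricted to convex estimators.

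\begin{lem}\label{prox}
A convex estimator satisfies $y-\hat f(y)\in\partial h(\hat f(y))$ and
\begin{equation}\label{firm}
\|\hat f(y)-\hat f(y')\|^2\le\langle\hat f(y)-\hat f(y'),y-y'\rangle .
\end{equation}
In particular it is $1$-Lipschitz. If $\|\hat f(y)-X\beta\|\le x$ with probability at least $1/2$, then $(\E\|\hat f(y)-X\beta\|^4)^{1/4}\le x+C\sigma$, where $C$ is absolute.
\end{lem}

The first assertions are standard. The last one follows from Gaussian concentration, as observed in \cite{BT}. Recall also that if $\Pi$ is the projection onto a closed convex set, then $y\mapsto y-\Pi(y)$ is a convex estimator, whose penalty is the support function of the set.

\subsection{The minimax viewpoint}

For every design, $R(\Sigma_s)$ is at most of order $\sigma^2s\log(ep/s)$, and this order is attained by well conditioned designs \cite{RWY,Vz}. In the orthogonal case the constant is classical.

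\begin{theo}[\cite{DJ,Joh}]\label{ortho}
If $X^\top X=I$ and $s/p\to0$, then
\[
R(\Sigma_s)=(2+o(1))\,\sigma^2s\log(p/s),
\]
and a suitably tuned LASSO attains this value.
\end{theo}

The same constant holds for i.i.d.\ Gaussian designs, where convex estimators again attain it. See Su and Cand\`es \cite{SC} for bounds in probability, Bellec \cite{Bel} for the prediction error of the LASSO, and Guo, Ghosh, Weng and Maleki \cite{GGWM} for the expected estimation error when $s\log(p/s)=o(n)$. These are the closest results to ours. They all rely on the near orthogonality of small sets of columns.

For clustered designs, upper bounds have been obtained through cluster representatives \cite{ACC,BRGZ}, smaller tuning parameters \cite{DHL} and modified dictionaries \cite{KKMR}. See also \cite{Liu} on the effective noise level of clustered columns. These works do not identify the minimax constant.

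Several limitations of convex methods are known. The lower bounds of \cite{Bel,PM,ZWJ} concern a given penalty, or the family of coordinate-separable penalties. Celentano and Montanari \cite{CM} separate symmetric convex penalties from the Bayes estimator, for i.i.d.\ Gaussian designs with $n$ proportional to $p$. The separation proved below is a minimax one. It covers all convex penalties, and it occurs in the sparse regime of Theorem \ref{ortho}.

\section{The mixture model and a sketch of the main result}

\subsection{The mixture model}\label{mix}

\subsubsection{Presentation}

We use the model of \cite{ACC} with clusters of equal size.
\begin{itemize}
\item The centers are the columns $\fC_1,\dots,\fC_K$ of a matrix $\fC\in\R^{n\times K}$. They have unit norm.
\item The $p=Km$ column indices are partitioned into clusters $\cJ_1,\dots,\cJ_K$ of size $m$. The cluster of $j$ is denoted by $k_j$.
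\item The columns are $X_j=(\fC_{k_j}+E_j)/\|\fC_{k_j}+E_j\|$, where the $E_j$ are independent with law $\mathcal N(0,\fs^2I)$ and $\fs>0$.
\end{itemize}
Besides $\Sigma_s$, we consider the class $\Sigma_s^*\subset\Sigma_s$ of vectors with at most one nonzero entry in each cluster. The proxy $\beta^*$ used in \cite{ACC} belongs to this class.

The results are expressed in terms of
\[
a=\log(K/s),\qquad b=\log m,\qquad L=a+b=\log(p/s),\qquad t=n\fs^2 .
\]
Thus $a$ measures the difficulty of finding a cluster, $b$ that of finding a column inside it, and $t=\E\|E_j\|^2$ is the squared radius of a cluster.

\subsubsection{Centers and deviations}

Put $\rho=(1+t)^{-1/2}$ and $\tau=\rho\sqrt t$, so that $\rho^2+\tau^2=1$. Let $\cI$ be the disjoint union of the set of cluster indices and the set of column indices. The letter $k$ will always denote a cluster and the letter $j$ a column. Define a dictionary $D\in\R^{n\times\cI}$ by
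\begin{equation}\label{dico}
D_k=\fC_k,\qquad D_j=(X_j-\rho\,\fC_{k_j})/\tau .
\end{equation}
Then
\begin{equation}\label{split}
X_j=\rho D_{k_j}+\tau D_j\qquad\text{for all }j.
\end{equation}
Hence $X\beta=D\theta$, where
\begin{equation}\label{theta}
\theta_k=\rho\sum_{j\in\cJ_k}\beta_j,\qquad\theta_j=\tau\beta_j .
\end{equation}
If a cluster contains a single active variable $j$, then $\theta_j=\sqrt t\,\theta_k$. If it contains two, $\theta_k$ can vanish while their coordinates are large. This difference is the source of the regimes below.

\subsection{Main result}

\begin{theo}[Sketch]\label{sketch}
Let $X$ follow the mixture model, with nearly orthogonal centers, $m\to\infty$, $s\le K$ and $sL=o(n)$. If $s$ is even or tends to infinity, then
\[
R(\Sigma_s)\sim\sigma^2s\times
\begin{cases}
a+2b&\text{if } ta\le b-a/2,\\
2(1+t)a&\text{if } b-a/2\le ta\le b,\\
2(a+b)&\text{if } b\le ta.
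\end{cases}
\]
In all three cases, $\Rc(\Sigma_s)\sim2\sigma^2s(a+b)$.
\end{theo}

In the first regime, the hardest signals are built from differences of two columns of an unknown cluster. In the second, they are built from single columns which are just too weak for their cluster to be found. In the third, the clusters are so wide that the design is as hard as an orthogonal one.

\section{The general result and its proof}

The full statement, which contains Theorem \ref{sketch}, is Theorem \ref{main} below.

\subsection{A complete statement}

\subsubsection{Assumptions}

All the parameters may depend on $n$, and limits are taken as $n\to\infty$.

\begin{ass}\label{A1}
The clusters are large and there are enough of them: $m\to\infty$ and $1\le s\le K$.
\end{ass}

\begin{ass}\label{A2}
The number of observations satisfies $s\log(p/s)=o(n)$.
\end{ass}

\begin{ass}\label{A3}
The centers are nearly orthogonal: $\delta_{2s}(\fC)\to0$.
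\end{ass}

\begin{rem}
Assumption \ref{A2} is the one made in \cite{GGWM} for i.i.d.\ designs. Assumption \ref{A3} holds if $s\mu(\fC)\to0$. For independent uniform centers on the sphere, it holds in probability under Assumption \ref{A2}. It replaces the coherence condition of \cite{ACC} because we consider all supports rather than random ones. No condition is placed on $\fs>0$.
\end{rem}

\subsubsection{The estimators}

Fix $\eps\in(0,1)$ and set
\[
A=2a+\eps L,\qquad B=2b+\eps L .
\]
For $w\in\R^\cI$, define
\begin{gather*}
q_k(w)=w_k^2+\sum_{j\in\cJ_k}(w_j^2-B)_+,\qquad
\cB=\{w:\ q_k(w)\le A\text{ for all }k\},\\
\cS(w)=\bigcup_{k:\ q_k(w)\ge A}\Big(\{k\}\cup\{j\in\cJ_k:\ w_j^2\ge B\}\Big).
\end{gather*}
The set $\cB$ is compact and convex. We use three estimators.
\begin{itemize}
\item \emph{A convex estimator.} Let $\hat r$ be the projection of $y$ onto $\{r:D^\top r\in\sigma\cB\}$, and let $\hat f_\eps=y-\hat r$. This is a latent group LASSO \cite{JOV,OB} on the dictionary $D$, and it is computed by a second order cone program.
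\item \emph{Its refit}, in the spirit of \cite{BC}. Let $\hat S=\cS(D^\top\hat r/\sigma)$ and let $P_{\hat S}$ be the orthogonal projector onto the range of $D_{\hat S}$. Put $\tilde f_\eps=\hat f_\eps+P_{\hat S}\hat r$ if $|\hat S|\le3s$, and $\tilde f_\eps=\hat f_\eps$ otherwise.
\item \emph{The LASSO} \eqref{lasso}, with
\begin{equation}\label{lambda}
\lambda=\begin{cases}\sigma(\rho\sqrt A+\tau\sqrt B)&\text{if }tA\le B,\\ \sigma\sqrt{A+B}&\text{otherwise.}\end{cases}
\end{equation}
\end{itemize}
The two cases in \eqref{lambda} are those of the maximum in Derrida's two-level random energy model \cite{Der}.

\subsubsection{The general theorem}

Define
\begin{gather*}
\psi_1=2\max\big\{b,\ \min\{(1+t)a,\ a+b\}\big\},\qquad\psi_2=2a+4b,\\
\Psi=\max\{s_1\psi_1+s_2\psi_2:\ s_1,s_2\in\mathbb Z_{\ge0},\ s_1+2s_2\le s\}.
\end{gather*}
Note that $sL\le s\psi_1\le\Psi\le2sL$.

\begin{theo}\label{main}
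Let $X$ be drawn from the model of Section \ref{mix} and let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. In the following statements, $o(1)$ tends to zero in probability over the draw of the design.
\begin{enumerate}[\rm(i)]
\item The minimax risks are
\[
R(\Sigma_s)=(1+o(1))\,\sigma^2\Psi,\qquad R(\Sigma_s^*)=(1+o(1))\,\sigma^2s\psi_1 .
\]
\item Both $\Rc(\Sigma_s)$ and $\Rc(\Sigma^*_s)$ equal $(2+o(1))\,\sigma^2s\log(p/s)$.
\item On each of the two classes, the worst-case risk of $\tilde f_\eps$ is at most $1+4\sqrt\eps+o(1)$ times the minimax risk. The worst-case risks of $\hat f_\eps$ on $\Sigma_s$, and of the LASSO tuned by \eqref{lambda} on $\Sigma^*_s$, are at most $(2+2\eps+o(1))\,\sigma^2s\log(p/s)$.
\item If $t$ is bounded, then {\rm(iii)} remains true when the clusters, $\rho$, $\tau$ and $D$ are replaced by the quantities computed from $X$ by the randomized procedure of Section \ref{learn}. In this case the estimators use only $X$, $y$, $s$, $\sigma$ and $\eps$.
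\end{enumerate}
\end{theo}

\begin{rem}
Let $s$ be even or tend to infinity. Then $\Psi\sim s\max\{\psi_1,\psi_2/2\}$, which is the formula of Theorem \ref{sketch}. Two consequences follow.
\begin{itemize}
\item If $t\to0$, the risk is asymptotic to $\sigma^2s\max\{2a,a+2b\}$. It equals the value $2\sigma^2s\log(K/s)$ suggested by the centers as long as $m\le\sqrt{K/s}$, and grows with $m$ beyond that point.
\item We always have $\max\{\psi_1,\psi_2/2\}\ge\frac13(2a)+\frac23(a+2b)=\frac43L$. Hence $\Rc(\Sigma_s)/R(\Sigma_s)\le3/2+o(1)$, and this bound is attained when $t\to0$ and $m=\sqrt{K/s}$.
\end{itemize}
On $\Sigma^*_s$, the ratio tends to $2$ when $t\to0$ and $m=K/s$.
\end{rem}

\begin{rem}
The correction term of \cite{ACC} involves $\|X(\beta^*-\beta)\|$, which is unbounded over $\Sigma_s^*$. By (ii) and (iii), no correction is needed on this class, and the LASSO is asymptotically the best convex estimator there. The assumptions of \cite{ACC} imply that $t$ is bounded. They also require $K=O(\log p)$, in which case $a=o(L)$ and all the risks above coincide. The new regimes appear when $a$ and $b$ are comparable.
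\end{rem}

\begin{rem}
As in Theorem \ref{ortho}, the size of the coefficients is not restricted. The lower bounds use coefficients of size $\sigma\sqrt L/\tau$ or larger, which explains why the effect of $m$ does not disappear as $\fs\to0$.
\end{rem}

We turn to the proof. By scaling, we take $\sigma=1$ from now on.

\subsection{Preliminaries: conditions on the dictionary and the noise}

Cutting a set into $c$ blocks of size at most $s$ shows that $\delta_{cs}(D)\le c\,\delta_{2s}(D)$. So if $\delta_{2s}(D)\to0$, then $\delta_{cs}(D)\to0$ for every fixed integer $c$.

Call $F\subset\cI$ \emph{rooted} if it contains $k_j$ whenever it contains $j$. If $F$ consists of $i_1$ clusters and $i_2$ columns, put
\[
H(F)=i_1a+i_2b,\qquad\pen(F)=i_1A+i_2B=2H(F)+\eps L|F| .
\]
We write $w_F$ for the vector equal to $w$ on $F$ and to zero elsewhere, and we set $\xi=D^\top z$.

\begin{prop}\label{cond}
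Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the following hold.
\begin{enumerate}[\rm(1)]
\item The dictionary \eqref{dico} satisfies $\delta_{2s}(D)\to0$ in probability.
\item If $t$ is bounded, the procedure of Section \ref{learn} recovers the clusters with probability tending to one. It returns $\hat\rho$, $\hat\tau$ and $\hat D$ satisfying \eqref{split} and $\hat\rho^2+\hat\tau^2=1$. Moreover $\hat\rho/\rho\to1$, $\hat\tau/\tau\to1$ and $\delta_{2s}(\hat D)\to0$ in probability.
\item Let $D$ be deterministic with $\delta_{2s}(D)\to0$, and let $N=cs$ for a fixed integer $c\ge2$. There is a sequence $\eta\to0$ with the following property. For every rooted set $S$ with at most $s$ clusters and $s$ columns, with probability at least $1-2e^{-\sqrt L}$,
\begin{equation}\label{noise}
\|\xi_S\|\le\eta\sqrt{sL}\qquad\text{and}\qquad\|\xi_F\|\le\sqrt{2H(F)}+\eta\sqrt{sL}
\end{equation}
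for all $F\subset\cI\setminus S$ such that $|F|\le N$ and $S\cup F$ is rooted.
\end{enumerate}
\end{prop}

\begin{proof}
See Section \ref{check}.
\end{proof}

In the rest of this section the design is deterministic. We use only \eqref{split}, the relations $\rho^2+\tau^2=1$ and $t=\tau^2/\rho^2$, and $\delta_{2s}(D)\to0$. Part (iv) of Theorem \ref{main} will therefore follow from the proof of (iii) and Proposition \ref{cond}(2), since replacing $t$ by $(1+o(1))t$ multiplies $\psi_1$ and $\Psi$ by $1+o(1)$.

\subsection{The prediction bounds}

Let $\Pi$ denote the projection onto $\cB$.

\begin{lem}\label{proj}
Let $w\in\R^\cI$ and $v=\Pi(w)$. Then $w-v$ is supported in $\cS(w)$, we have $\cS(v)=\cS(w)$, and $\|v_F\|^2\le\pen(F)$ for every rooted $F$.
\end{lem}

\begin{proof}
The projection acts on each cluster separately. If $q_k(w)\le A$, it leaves the coordinates of cluster $k$ unchanged. Otherwise $q_k(v)=A$, and on this cluster $v$ minimizes $\|v-w\|^2+\nu q_k(v)$ for some multiplier $\nu>0$. This gives $v_j=w_j$ if $w_j^2\le B$, and $|v_j|=\max\{\sqrt B,|w_j|/(1+\nu)\}$ if $w_j^2>B$. The first two claims follow. The third follows from $v_j^2\le B+(v_j^2-B)_+$ and $q_k(v)\le A$.
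\end{proof}

Fix $\beta\in\Sigma_s$ and write $f=X\beta=D\theta$ as in \eqref{theta}. Let $S$ consist of the support of $\beta$ and of the clusters that meet it. Then $S$ is rooted, it contains the support of $\theta$, and
\[
|S|\le2s,\qquad\pen(S)\le s(A+B)=(2+2\eps)sL .
\]
Put $N=\lceil4/\eps\rceil s$ and $\delta=\delta_{2N}(D)$. Let $\cE$ be the event \eqref{noise}, which depends on $\beta$ only through $S$. All the $o(\cdot)$ terms of this subsection are uniform in $\beta$ and in $z\in\cE$.

\subsubsection{The selected set}

The next lemma reduces the problem to the orthogonal case. Its proof keeps a proximal gradient iteration sparse, an idea also used in \cite{XZ}.

\begin{lem}\label{fix}
On $\cE$, for $n$ large, there is a vector $w=\theta+\zeta$ with the following properties. With $v=\Pi(w)$, $\hat\theta=w-v$ and $G=\cS(w)\setminus S$, we have
\[
\hat f_\eps=D\hat\theta,\qquad D^\top\hat r=v,\qquad\hat S=\cS(w),
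\]
and
\begin{equation}\label{est}
|G|=o(s),\qquad\|\zeta_{S\cup G}\|^2=o(sL),\qquad\|w-v-\theta\|^2\le(2+2\eps+o(1))sL .
\end{equation}
\end{lem}

\begin{proof}
Let $\cV$ be the set of $\vartheta\in\R^\cI$ which have at most $s$ nonzero entries outside $S$ and satisfy $\|\vartheta-\theta\|\le3\sqrt{sL}$. It is compact and nonempty. For $\vartheta\in\cV$, put
\begin{align*}
w&=\vartheta+D^\top(y-D\vartheta)=\theta+\xi+(I-D^\top D)(\vartheta-\theta),\\
\Phi(\vartheta)&=w-\Pi(w).
\end{align*}
We first prove \eqref{est} for every such $w$.

Since $\vartheta-\theta$ is $3s$-sparse, the restriction of $(I-D^\top D)(\vartheta-\theta)$ to any $N$ coordinates has norm at most $3\delta\sqrt{sL}$. Hence, for the sets $F$ allowed in \eqref{noise}, which satisfy $H(F)\le NL$,
\begin{equation}\label{zeta}
\|\zeta_S\|^2=o(sL),\qquad\|w_F\|^2=\|\zeta_F\|^2\le2H(F)+o(sL).
\end{equation}
List the elements of $G$ cluster by cluster, placing each cluster index before its columns. Let $F$ consist of the first $\min\{|G|,N\}$ elements, so that $S\cup F$ is rooted. Every column of $G$ has $w_j^2\ge B$. A cluster $k\in G$, together with its $i$ columns in $G$, contributes $q_k(w)+iB\ge A+iB$ to $\|w_G\|^2$. At most one cluster is cut by the truncation. Therefore
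\[
\|w_F\|^2\ge\pen(F)-A\,\mathbf 1_{\{|G|>N\}} .
\]
Comparing with \eqref{zeta} and using $A\le3L$, we get
\[
\eps|F|\le3\cdot\mathbf 1_{\{|G|>N\}}+o(s).
\]
As $\eps N\ge4s$, this excludes $|G|>N$ for large $n$. So $F=G$ and $|G|=o(s)$. Then $H(G)=o(sL)$, and \eqref{zeta} gives $\|\zeta_{S\cup G}\|^2=o(sL)$. By Lemma \ref{proj}, $\Phi(\vartheta)-\theta=(\zeta-\Pi(w))_{S\cup G}$, whose norm is at most $\|\zeta_{S\cup G}\|+\sqrt{\pen(S\cup G)}$. This proves \eqref{est}, and shows that $\Phi$ maps $\cV$ into itself.

Let $\vartheta,\vartheta'\in\cV$. These two vectors and their images are supported in a common set of size at most $6s\le2N$. By \eqref{firm},
\begin{align*}
\|\Phi(\vartheta)-\Phi(\vartheta')\|^2&\le\langle\Phi(\vartheta)-\Phi(\vartheta'),(I-D^\top D)(\vartheta-\vartheta')\rangle\\
&\le\delta\,\|\Phi(\vartheta)-\Phi(\vartheta')\|\,\|\vartheta-\vartheta'\| .
\end{align*}
Thus $\Phi$ is a contraction of $\cV$ and has a fixed point $\hat\theta$. Take the corresponding $w$, and put $r=y-D\hat\theta$. Then $D^\top r=w-\hat\theta=v\in\cB$. For every $r'$ with $D^\top r'\in\cB$,
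\[
\langle y-r,r'-r\rangle=\langle w-v,D^\top r'-v\rangle\le0 .
\]
Hence $r=\hat r$. Finally, $\hat S=\cS(v)=\cS(w)$ by Lemma \ref{proj}.
\end{proof}

\subsubsection{The convex estimator}

The vector $\hat\theta-\theta$ is $3s$-sparse, so on $\cE$,
\begin{equation}\label{cvxup}
\|\hat f_\eps-f\|^2\le(1+\delta)\|\hat\theta-\theta\|^2\le(2+2\eps+o(1))sL .
\end{equation}
Since $\bP(\cE)\to1$ and $sL\to\infty$, Lemma \ref{prox} gives
\begin{equation}\label{four}
\big(\E\|\hat f_\eps-f\|^4\big)^{1/2}\le(2+2\eps+o(1))sL .
\end{equation}
This implies the bound on $\hat f_\eps$ in (iii).

\subsubsection{The refit}

On $\cE$ we have $|\hat S|\le3s$, and $\hat\theta$ is supported in $\hat S$. Hence $\tilde f_\eps=P_{\hat S}y$ and
\begin{equation}\label{refit}
\|\tilde f_\eps-f\|^2=\|f-P_{\hat S}f\|^2+\|P_{\hat S}z\|^2\le(1+\delta)\|\theta_{S\setminus\hat S}\|^2+\frac{\|\xi_{S\cup G}\|^2}{1-\delta}.
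\end{equation}
The last term is $o(sL)$, by \eqref{noise} with $F=G$.

To bound the first term, consider a cluster $k$ in which $\beta$ has $d=d_k\ge1$ nonzero entries. Let $M_k$ be the part of $S\setminus\hat S$ that lies in $\{k\}\cup\cJ_k$. Extend the notation $\psi_d$ by $\psi_d=\psi_2+(d-2)\psi_1$ for $d\ge2$. We claim that
\begin{equation}\label{miss}
\|\theta_{M_k}\|\le\big(\psi_d+4\sqrt\eps\,dL\big)^{1/2}+\frac2\eps\,\|\zeta_{M_k}\| .
\end{equation}
If $k\in\hat S$, then $M_k$ consists of columns with $w_j^2<B$, so $\|w_{M_k}\|^2\le dB$. If $k\notin\hat S$, then $q_k(w)<A$, so $w_k^2\le A$ and $\|w_{M_k}\|^2\le A+dB$. There are four cases. In the first three, \eqref{miss} follows from $\|\theta_{M_k}\|\le\|w_{M_k}\|+\|\zeta_{M_k}\|$.
\begin{itemize}
\item If $d\ge2$, then $A+dB\le\psi_d+2\eps dL$, because $2b\le\psi_1$.
\item If $d=1$ and $k\in\hat S$, we use $B\le\psi_1+\eps L$.
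\item Suppose that $d=1$, $k\notin\hat S$, and $ta\ge b$ or $t>\eps^{-1/2}$. If $ta\ge b$, then $\psi_1=2L$. If not, then $a<\sqrt\eps L$ and $\psi_1\ge2b\ge2L-2\sqrt\eps L$. Either way $A+B\le\psi_1+4\sqrt\eps L$.
\item Suppose that $d=1$, $k\notin\hat S$, $ta<b$ and $t\le\eps^{-1/2}$. By \eqref{theta},
\[
\|\theta_{M_k}\|=\sqrt{1+t}\,|\theta_k|\le\sqrt{(1+t)A}+\sqrt{1+t}\,|\zeta_k| .
\]
Here $(1+t)A\le\psi_1+2\sqrt\eps L$ and $\sqrt{1+t}\le2/\eps$, which gives \eqref{miss}.
\end{itemize}
Since $\sum_kd_k\le s$, we have $\sum_k\psi_{d_k}\le\Psi$, where the sums run over the active clusters. Minkowski's inequality, \eqref{miss}, \eqref{est} and \eqref{refit} now give, on $\cE$,
\[
\|\tilde f_\eps-f\|^2\le\Psi+(4\sqrt\eps+o(1))sL .
\]
If $\beta\in\Sigma_s^*$, every $d_k$ equals $1$ and $\Psi$ may be replaced by $s\psi_1$.

It remains to treat $\cE^c$. The set $\hat S$ is always rooted and $D^\top\hat r\in\cB$. So whenever $|\hat S|\le3s$, Lemma \ref{proj} gives
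\[
\|\tilde f_\eps-\hat f_\eps\|^2\le\frac{\|D_{\hat S}^\top\hat r\|^2}{1-\delta}\le\frac{\pen(\hat S)}{1-\delta}\le\frac{9sL}{1-\delta}.
\]
Otherwise $\tilde f_\eps=\hat f_\eps$. By \eqref{four} and the Cauchy--Schwarz inequality, $\cE^c$ contributes $O(sL\,\bP(\cE^c)^{1/2})=o(sL)$ to the risk. As $sL\le s\psi_1\le\Psi$, the risk of $\tilde f_\eps$ is at most $(1+4\sqrt\eps+o(1))\Psi$ on $\Sigma_s$, and at most $(1+4\sqrt\eps+o(1))s\psi_1$ on $\Sigma^*_s$.

\subsubsection{The LASSO}

The value \eqref{lambda} is the maximum of $\rho x_1+\tau x_2$ under the constraints $x_1^2\le A$ and $x_1^2+x_2^2\le A+B$. Equivalently, $\lambda=\max_{v\in\cB}|\rho v_{k_j}+\tau v_j|$ for each $j$. Let $\beta\in\Sigma_s^*$. Since $\cB$ is a product of symmetric sets, one for each cluster,
\[
\max_{v\in\cB}\langle v,\theta\rangle=\lambda\|\beta\|_1 .
\]
Fix $z\in\cE$ and apply Lemma \ref{fix} to the vector $T\beta$, for $T>0$. The event $\cE$ is unchanged. Write $\hat r_T$ and $\hat\theta_T$ for the resulting objects. By \eqref{cvxup}, $\|z-\hat r_T\|^2\le(2+2\eps+o(1))sL$ uniformly in $T$. Moreover $D^\top\hat r_T$ maximizes $\langle\cdot,\hat\theta_T\rangle$ over $\cB$, and $\hat\theta_T/T\to\theta$ as $T\to\infty$.

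A limit point $r_0$ of $\hat r_T$ therefore satisfies $D^\top r_0\in\cB$ and $\langle D^\top r_0,\theta\rangle=\lambda\|\beta\|_1$. By \eqref{split},
\[
\|X^\top r_0\|_\infty\le\lambda,\qquad\langle X^\top r_0,\beta\rangle=\lambda\|\beta\|_1 .
\]
These are the optimality conditions showing that $\beta$ solves \eqref{lasso} for the data $f+r_0$. The LASSO fit is $1$-Lipschitz, so for the data $f+z$,
\[
\|X\hat\beta-f\|^2\le\|z-r_0\|^2\le(2+2\eps+o(1))sL .
\]
Lemma \ref{prox} turns this into a bound in expectation.

Letting $\eps\to0$ after $n\to\infty$, we have obtained the upper bounds in (i) and (ii). The theorem will follow once the matching lower bounds are proved.

\subsection{The lower bound for arbitrary estimators}

We look for priors under which no part of the signal is strong enough to be located. Condition \eqref{spread} below is a weighted form of the first moment conditions used for planted subgraphs \cite{MNSSZ}, and the passage from mutual information to risk is as in \cite{NZ}. We use the following identity \cite{GSV}. If $x$ is a bounded random vector independent of $z$, the mutual information between $x$ and $x+z$ equals
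\[
\frac12\int_0^1\mathrm{mmse}(\gamma)\,d\gamma,\qquad\text{where}\quad\mathrm{mmse}(\gamma)=\E\big\|x-\E[x\mid\sqrt\gamma x+z]\big\|^2 .
\]

\begin{lem}\label{hide}
Let $\omega\in\R^\cI$ and $W\le2sL$ be deterministic. Let $F\subset\cI$ be a random set with $|F|\le2s$ and $\|\omega_F\|^2=W$, and assume that
\begin{equation}\label{spread}
\bP(Q\subset F)\le6^{|Q|}\exp(-\|\omega_Q\|^2/2)\qquad\text{for all }Q\subset\cI .
\end{equation}
Put $x=D\omega_F$. Then, for some $\gamma\in(0,1]$, the Bayes risk for estimating $\sqrt\gamma x$ from $\sqrt\gamma x+z$ is at least $W-o(sL)$.
\end{lem}

\begin{proof}
Let $F'$ be an independent copy of $F$, let $x'=D\omega_{F'}$, and let $\E'$ denote expectation over $F'$. The mutual information between $x$ and $x+z$ is $\frac12\E\|x\|^2-\E\log Z$, where
\[
Z=\E'\exp\big(\langle x+z,x'\rangle-\tfrac12\|x'\|^2\big).
\]
Put $Q=F\cap F'$, $x''=D\omega_{F'\setminus F}$ and $\delta=\delta_{4s}(D)$. Then
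\begin{gather*}
\langle x,x'\rangle\le\|\omega_Q\|^2+\delta W,\qquad\|x'\|^2\ge\|\omega_Q\|^2+\|x''\|^2-2\delta W,\\
\langle z,x'\rangle\le\langle z,x''\rangle+\sqrt W\|\xi_F\| .
\end{gather*}
It follows that
\[
\log Z\le\sqrt W\|\xi_F\|+2\delta W+\log\E'\exp\big(\tfrac12\|\omega_Q\|^2+\langle z,x''\rangle-\tfrac12\|x''\|^2\big).
\]
Given $F$, Jensen's inequality in $z$ and \eqref{spread} bound the mean of the last term by
\[
\log\E'e^{\|\omega_{F\cap F'}\|^2/2}\le\log\sum_{Q\subset F}6^{|Q|}\le2s\log7 .
\]
Also $\E\|\xi_F\|^2\le2s(1+\delta)$. Hence $2\E\log Z\le\eta^2sL$ for some positive sequence $\eta\to0$. In other words,
\[
\int_0^1\big(\E\|x\|^2-\mathrm{mmse}(\gamma)\big)\,d\gamma\le\eta^2sL .
\]
The integrand is nonnegative, so it is at most $\eta sL$ for some $\gamma\in[1-\eta,1]$. For this $\gamma$, the Bayes risk is $\gamma\,\mathrm{mmse}(\gamma)\ge(1-\eta)(1-\delta)W-\eta sL$.
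\end{proof}

Choose $s$ disjoint \emph{groups} of clusters, each of size $K_1=\lfloor K/s\rfloor\ge e^a/2$. Inside one group, we have three ways of choosing $F$ and $\omega$.

\smallskip
\noindent(a) \emph{A column of an unknown cluster.} Let $W_1=2\min\{(1+t)a,L\}$. Draw $j$ uniformly among the columns of the group and take $F=\{k_j,j\}$. Let $\omega$ equal $\rho\sqrt{W_1}$ on clusters and $\tau\sqrt{W_1}$ on columns. Then $D\omega_F=\sqrt{W_1}X_j$ and $\|\omega_F\|^2=W_1$. A given cluster belongs to $F$ with probability at most $2e^{-a}$, and $\omega_k^2\le2a$. A given column belongs to $F$ with probability at most $2e^{-L}$, and $W_1\le2L$. So \eqref{spread} holds.

\smallskip
\noindent(b) \emph{A column of a known cluster.} Fix a cluster $k$ of the group and draw $j$ uniformly in $\cJ_k$. Take $F=\{j\}$, and let $\omega$ equal $\sqrt{2b}$ on $\cJ_k$. Then \eqref{spread} holds and $\|\omega_F\|^2=2b$. By \eqref{split}, $D\omega_F$ differs from $\sqrt{2b}\,X_j/\tau$ by a deterministic vector.

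\smallskip
\noindent(c) \emph{A difference of two columns.} In each cluster, fix two disjoint sets $\cJ_k^+$ and $\cJ_k^-$ of size $\lfloor m/2\rfloor\ge m/3$, and let $\omega=\pm\sqrt{a+2b}$ on $\cJ_k^\pm$. Draw $k$ uniformly in the group, then $j^\pm\in\cJ_k^\pm$ uniformly and independently, and take $F=\{j^+,j^-\}$. Then
\[
D\omega_F=\sqrt{a+2b}\,(X_{j^+}-X_{j^-})/\tau,\qquad\|\omega_F\|^2=\psi_2 .
\]
A given column belongs to $F$ with probability at most $6e^{-a-b}$, and a given pair with probability at most $18e^{-a-2b}$. So \eqref{spread} holds again.

\smallskip
Let $s_1+2s_2\le s$. In $s_1$ groups, use whichever of (a) and (b) gives $\|\omega_F\|^2=\psi_1$. In $s_2$ other groups, use (c). Make these choices independently and take the union of the sets. Condition \eqref{spread} is multiplicative over the groups, so Lemma \ref{hide} applies with $W=s_1\psi_1+s_2\psi_2$.

Up to a deterministic translation, which does not affect the Bayes risk, $\sqrt\gamma D\omega_F$ equals $X\beta$ for some $\beta\in\Sigma_s$. If $s_2=0$, then $\beta\in\Sigma_s^*$. Hence
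\[
R(\Sigma_s)\ge\Psi-o(sL),\qquad R(\Sigma_s^*)\ge s\psi_1-o(sL).
\]
This completes the proofs of (i) and (iii).

\subsection{The lower bound for convex estimators}

For a given penalty, the behavior at very strong signals is studied in \cite{Bel,OH}. The following lemma uses the same limit. The additional step is to choose the signal at which the penalty is largest, which removes the penalty from the conclusion.

\begin{lem}\label{cone}
Let $\cX\subset\R^n$ be finite and nonempty. Let $\hat f$ be a convex estimator such that
\[
\E\|\hat f(Tx+z)-Tx\|^2\le R_0<\infty\qquad\text{for all }x\in\cX,\ T>0 .
\]
Then there is $x_0\in\cX$ such that
\[
\E\langle z,g(z)\rangle\le\sqrt{R_0}\ \max_z\|g(z)\|
\]
for every measurable map $g$ which takes finitely many values, all in the convex cone generated by $\cX-x_0$.
\end{lem}

\begin{proof}
Fix $T$ and put $e_x=\hat f(Tx+z)-Tx$. By Lemma \ref{prox}, $z-e_x\in\partial h(Tx+e_x)$. The variable $h(Tx+e_x)$ is integrable. Indeed, $h$ has an affine minorant, and for any fixed $f_0$ in the domain of $h$,
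\[
h(Tx+e_x)\le h(f_0)+\langle z-e_x,Tx+e_x-f_0\rangle .
\]
Let $x_0$ maximize $V(x)=\E h(Tx+e_x)$ over $\cX$, and write $e=e_{x_0}$. For every $x\in\cX$, Jensen's inequality and the subgradient inequality give
\[
V(x_0)\ge h(Tx+\E e_x)\ge h(Tx_0+e)+\langle z-e,\ T(x-x_0)+\E e_x-e\rangle .
\]
Since $\|\E e_x\|\le\sqrt{R_0}$, we obtain
\[
T\max_{x\in\cX}\langle z-e,x-x_0\rangle\le V(x_0)-h(Tx_0+e)+\|z-e\|\big(\sqrt{R_0}+\|e\|\big).
\]
The first two terms on the right cancel in expectation, so
\begin{equation}\label{normal}
\E\max_{x\in\cX}\langle z-e,x-x_0\rangle\le\frac{2\sqrt{R_0}\,(\sqrt n+\sqrt{R_0})}{T}.
\end{equation}
As $\cX$ is finite, the same $x_0$ occurs along a sequence $T\to\infty$. Given $g$, there is $\Lambda<\infty$ such that each value of $g$ is a nonnegative combination of the vectors $x-x_0$ with total weight at most $\Lambda$. The maximum in \eqref{normal} is nonnegative, so $\E\langle z-e,g\rangle$ is at most $\Lambda$ times the right-hand side of \eqref{normal}. Since $\E\langle e,g\rangle\le\sqrt{R_0}\max\|g\|$, letting $T\to\infty$ concludes the proof.
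\end{proof}

We now prove that $\Rc(\Sigma_s^*)\ge(2-o(1))sL$. Fix an integer $\ell\ge2$ and put $\delta=\delta_{2\ell s}(D)$. If $ta\ge b$, then $\psi_1=2L$. If $K_1<\ell$, then $\psi_1\ge2b\ge2L-2\log\ell$. In both cases the claim follows from (i). So assume that $ta<b$ and $K_1\ge\ell$.

With the same groups as above, let $\cX$ be the set of all vectors
\[
\rho^{-1}\sum_{i=1}^sX_{j_i}=\sum_{i=1}^s\big(D_{k_{j_i}}+\sqrt t\,D_{j_i}\big),
\]
where $j_i$ is a column of the $i$-th group. Consider a convex estimator with worst-case risk $R_0<\infty$ on $\Sigma_s^*$, and let $x_0\in\cX$ be given by Lemma \ref{cone}. Write $x_0=c_0+\sqrt t\,u_0$, where $c_0$ is the sum of its $s$ cluster atoms $D_k$ and $u_0$ is the sum of its $s$ column atoms $D_j$. We build two random directions in the cone at $x_0$.
\begin{itemize}
\item \emph{Changing the columns.} In each of the $s$ clusters used by $x_0$, fix $\ell$ disjoint sets of $\lfloor m/\ell\rfloor$ columns. In each set, pick the column maximizing $\xi_j$. Let $\bar u$ be $1/\ell$ times the sum of the $s\ell$ chosen atoms $D_j$. Then $c_0+\sqrt t\,\bar u$ is an average of $\ell$ points of $\cX$. As $t>0$, the vector $\bar u-u_0$ lies in the cone.
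\item \emph{Changing the clusters.} In each group, fix $\ell$ disjoint sets of $\lfloor K_1/\ell\rfloor$ clusters. In each set, pick the column maximizing $\xi_{k_j}+\sqrt t\,\xi_j$. Let $\bar x$ be $1/\ell$ times the sum of the $s\ell$ chosen vectors $D_{k_j}+\sqrt t\,D_j$. It is an average of $\ell$ points of $\cX$, so $\bar x-x_0$ lies in the cone.
\end{itemize}
In each construction the chosen atoms are distinct, so
\[
\|\bar u\|^2\le(1+\delta)s/\ell,\qquad\|\bar x\|^2\le(1+\delta)(1+t)s/\ell .
\]
The increments of the processes $\xi_j$ and $\xi_{k_j}+\sqrt t\,\xi_j$ have variances at least $1-\delta$ times those obtained when $\xi$ has independent standard entries. By the Sudakov--Fernique inequality \cite{Ver}, their expected maxima are at least $\sqrt{1-\delta}$ times those of the independent case. In that case, we bound the second maximum from below by choosing first the best cluster and then its best column. The expected maximum of $q\ge1$ independent standard Gaussian variables is at least $\sqrt{2\log q}-C$. Therefore, with a constant $C_\ell$ depending only on $\ell$,
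\begin{align*}
\E\langle z,\bar u\rangle&\ge s\sqrt{1-\delta}\,\big(\sqrt{2b}-C_\ell\big),\\
\E\langle z,\bar x\rangle&\ge s\sqrt{1-\delta}\,\big(\sqrt{2a}+\sqrt{2tb}-C_\ell(1+\sqrt t)\big).
\end{align*}
Since $ta<b$, the vector
\begin{align*}
g&=\sqrt a\,(\bar x-x_0)+(\sqrt b-\sqrt{ta})(\bar u-u_0)\\
&=-\big(\sqrt a\,c_0+\sqrt b\,u_0\big)+\sqrt a\,\bar x+(\sqrt b-\sqrt{ta})\,\bar u
\end{align*}
belongs to the cone. The first term in the last line is deterministic, and its squared norm is at most $(1+\delta)sL$. Using $(1+t)a\le L$, we get
\[
\|g\|\le\sqrt{(1+\delta)sL}\,\Big(1+\frac2{\sqrt\ell}\Big),\qquad
\E\langle z,g\rangle\ge s\sqrt{1-\delta}\,\big(\sqrt2\,L-3C_\ell\sqrt L\big).
\]
Lemma \ref{cone} now gives $R_0\ge(2-o(1))(1+2/\sqrt\ell)^{-2}sL$, where $o(1)$ does not depend on the estimator. Since $\ell$ is arbitrary and $\Rc(\Sigma_s)\ge\Rc(\Sigma_s^*)$, this proves (ii) and completes the proof of Theorem \ref{main}. \qed

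\section{Checking the conditions on the dictionary and the noise}\label{check}

This section proves Proposition \ref{cond}. For a matrix $M$, put $\|M\|_{(2s)}=\max_{|F|\le2s}\|M_F\|$. Adding a matrix with $\|M\|_{(2s)}\to0$ preserves the property $\delta_{2s}\to0$.

We use two standard Gaussian facts \cite{DS}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. The singular values of a $q\times q'$ standard Gaussian matrix, $q\ge q'$, lie within $\sqrt{q'}+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$.

\subsection{Control of $\delta_{2s}(D)$}

\subsubsection{Before normalization}

The matrix $U$ with columns $U_j=E_j/\sqrt t$ has independent $\mathcal N(0,1/n)$ entries. Let $F\subset\cI$ have size at most $2s$, with cluster part $F_1$ and column part $F_2$. With probability at least $1-4e^{-x^2/2}$, the singular values of $U_{F_2}$ are within $(\sqrt{2s}+x)/\sqrt n$ of $1$, and
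\[
\|\fC_{F_1}^\top U_{F_2}\|\le\|\fC_{F_1}\|\,(2\sqrt{2s}+x)/\sqrt n .
\]
For the second bound, project $U_{F_2}$ on an orthonormal basis of the range of $\fC_{F_1}$. There are at most $(ep/s)^{2s}=e^{2s(L+1)}$ sets $F$. Taking $x^2=8sL$ and using Assumptions \ref{A2} and \ref{A3}, we obtain
\begin{equation}\label{rip}
\delta_{2s}([\fC,U])\to0\quad\text{in probability.}
\end{equation}

\subsubsection{The effect of normalization}

Put $Y_j=\rho\,\fC_{k_j}+\tau U_j$, so that $X_j=Y_j/\|Y_j\|$. Then
\[
D_j=U_j+\Gamma_j,\qquad\Gamma_j=\frac{X_j-Y_j}{\tau},\qquad\|\Gamma_j\|=\frac{|1-\|Y_j\||}{\tau}.
\]
Let $\kappa_j=|\langle\fC_{k_j},U_j\rangle|+|\|U_j\|-1|$. We have $\E\kappa_j^2\le6/n$, and $\|\kappa_F\|$ is a $(2/\sqrt n)$-Lipschitz function of $\sqrt n\,U$. The same union bound shows that $\max_{|F|\le2s}\|\kappa_F\|\to0$ in probability. When $\kappa_j\le1$,
\[
\|\Gamma_j\|\le\frac{|\|Y_j\|^2-1|}{\tau}=\big|2\rho\langle\fC_{k_j},U_j\rangle+\tau(\|U_j\|^2-1)\big|\le3\kappa_j .
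\]
Bounding the operator norm by the Frobenius norm gives $\|\Gamma\|_{(2s)}\to0$ in probability, whatever the value of $\tau$. Together with \eqref{rip}, this proves (1).

\subsection{A dictionary computed from $X$}\label{learn}

Assume that $t$ is bounded, so that $\rho$ is bounded away from zero. By (1) and \eqref{split}, uniformly over $i\ne j$,
\[
\langle X_i,X_j\rangle=\rho^2\,\mathbf 1_{\{k_i=k_j\}}+o(1).
\]
If $k_i=k_j$, we also have $1-\langle X_i,X_j\rangle=\frac12\tau^2\|D_i-D_j\|^2=(1+o(1))\tau^2$. Hence, with probability tending to one, two columns are in the same cluster exactly when their inner product exceeds $\mu(X)/2$. Moreover,
\[
\hat\rho=\sqrt{\mu(X)},\qquad\hat\tau=\sqrt{1-\mu(X)}
\]
satisfy $\hat\rho/\rho\to1$ and $\hat\tau/\tau\to1$.

Let a bar denote the average over a cluster. The deviations $X_j-\bar X_k$ sum to zero over $\cJ_k$, and we remove this dependence by adding noise. Draw independent vectors $\pi_1,\dots,\pi_K\sim\mathcal N(0,I/(nm))$ and set, for $j\in\cJ_k$,
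\[
\hat D_k=(\bar X_k+\hat\tau\pi_k)/\hat\rho,\qquad\hat D_j=(X_j-\bar X_k)/\hat\tau-\pi_k .
\]
Then $X_j=\hat\rho\hat D_k+\hat\tau\hat D_j$. A covariance computation shows that the vectors $U'_j=U_j-\bar U_k-\pi_k$ are independent with law $\mathcal N(0,I/n)$. So \eqref{rip} holds for $[\fC,U']$. We have
\begin{align*}
\hat D_k-\fC_k&=\Big(\frac\rho{\hat\rho}-1\Big)\fC_k+\frac{\tau\bar U_k+\tau\bar\Gamma_k+\hat\tau\pi_k}{\hat\rho},\\
\hat D_j-U_j'&=\Big(\frac\tau{\hat\tau}-1\Big)(U_j-\bar U_k)+\frac\tau{\hat\tau}(\Gamma_j-\bar\Gamma_k).
\end{align*}
Replacing every column of a matrix by its cluster average does not increase $\|\cdot\|_{(2s)}$, because the result is an average of column permutations of that matrix. The matrices $(\bar U_k)_k$ and $(\pi_k)_k$ are $m^{-1/2}$ times matrices with independent $\mathcal N(0,1/n)$ entries, so their norms $\|\cdot\|_{(2s)}$ tend to zero. It follows that $\|\hat D-[\fC,U']\|_{(2s)}\to0$ in probability, which proves (2).

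\subsection{Control of $\|\xi_F\|$}

Consider the sets $F$ allowed in \eqref{noise} which have $i_1$ clusters and $i_2$ columns. The columns lie in the clusters of $S\cup F$, so the number of such sets is at most
\[
\frac{K^{i_1}}{i_1!}\cdot\frac{((s+i_1)m)^{i_2}}{i_2!}
=e^{H(F)}\,\frac{s^{i_1}}{i_1!}\,\frac{(s+i_1)^{i_2}}{i_2!}\le e^{H(F)+2N}.
\]
There are at most $(N+1)^2\le e^{2N}$ pairs $(i_1,i_2)$. For any set $F$ of size at most $N$, Gaussian concentration gives
\[
\bP\Big(\|\xi_F\|>\sqrt{1+\delta_N(D)}\,\big(\sqrt N+\sqrt{2x}\big)\Big)\le e^{-x}.
\]
Apply this to $S$ with $x=\sqrt L$, and to each allowed $F$ with $x=H(F)+4N+\sqrt L$. The total failure probability is at most $2e^{-\sqrt L}$. Since $H(F)\le NL$, $N=cs$, $\delta_N(D)\to0$ and $L\to\infty$, the resulting bounds have the form \eqref{noise}. This proves (3). \qed

\section{Conclusion}

Under the mixture model, the precision of an orthogonal design is exactly what the best convex penalty achieves, for every positive variance. It is not in general the best possible precision. The minimax risk is given by an explicit formula in the number, the size and the radius of the clusters, and it is reached by refitting a convex estimator. The analysis assumes clusters with a common size and variance, and the estimators use $s$ and $\sigma$. We have not treated unequal or nested clusters, adaptation to $s$, or penalties chosen after seeing $y$.

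\end{document}
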